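# Optimal mode estimation for every unimodal density

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a density on $\mathbb R^d$ with convex upper level sets, and let $f^{[v]}$ be $f$ averaged over its highest region of volume $v$. We show that the accuracy with which $n$ samples locate the mode is given by the volume $v_n$ that minimizes $n\,\mathrm{KL}(f\,\|\,f^{[v]})+\log(1/v)$. A single estimator, told nothing about $f$, attains this accuracy. No estimator improves on it over a certain one-parameter family of rearrangements of $f$. Both statements are finite-sample and are sharp up to constant factors in sample size and volume. The density need not be smooth, continuous or bounded.

## 1 Introduction

We determine how accurately the mode of any given unimodal density can be estimated, and construct one estimator that attains this accuracy at all such densities.

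The starting point is the work of Dasgupta and Kpotufe [1]. They showed that the sample point maximizing a $k$-NN density estimate is within $n^{-1/(4+d)}$ of the mode, up to logarithms, when $k$ is well chosen. Their proof uses little about $f$ beyond its being pinched between two quadratics. This raises two questions. What feature of a density actually determines how hard its mode is to find? And can one procedure, with no $k$ and no metric to choose, be optimal whatever that feature turns out to be?

We answer both for densities with convex level sets. The relevant feature is the volume of the level sets, which enters through an explicit variational formula. One estimator matches an oracle that is told all these volumes, and no logarithmic factor is lost. To our knowledge this is new even for $d=1$.

The result is statistical. Unlike the procedures of [1], our estimator is not designed for efficient computation, and its constants grow rapidly with $d$.

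Section 2 describes the results and earlier work, and Section 3 sets up notation and geometry. Section 4 develops lower confidence bounds for a density. Section 5 applies them to the mode and proves the matching lower bound.

## 2 Overview of results and related work

### 2.1 The rate at a given density

We measure the quality of a point $x$ by its *rank*, the volume of $\{f\ge f(x)\}$. This loss requires no metric. A bound on it places $x$ in a level set, and so bounds the distance to the mode in every norm. Let

$$v_n=\arg\min_{v>0}\ \Big\{n\,\mathrm{KL}\big(f\,\|\,f^{[v]}\big)+\log(1/v)\Big\}.$$

For a fixed confidence level there is a constant $C=C(d)$ for which the following hold.

- **Upper bound (Theorem 1).** For every unimodal $f$ and $n>C$, our estimator has rank at most $Cv_{n/C}$.
- **Lower bound (Theorem 2).** For every unimodal $f$ and every $n$, any estimator has rank at least $v_{Cn}/C$ at some unimodal density with the same level-set volumes as $f$. That density agrees with $f$ outside its highest region of volume $v_{Cn}$.

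Several different regimes follow from the one formula (Section 5.3).

- A quadratic peak is located at rate $n^{-1/(4+d)}$.
- Suppose $f$ falls off like $\sum_i|x_i|^{\beta_i}$ in some unknown affine coordinates. Then coordinate $i$ is located at rate $n^{-1/(\beta_i(2+b))}$, where $b=\sum_j1/\beta_j$.
- A pole $\|x\|^{-\alpha}$ is located at rate $n^{-1/(d-\alpha)}$.
- A flat bump of small volume $u$ on a plateau of volume 1 takes order $\log(1/u)/\mathrm{KL}(f\,\|\,\text{uniform})$ samples to find.

The last case shows why the usual two-point benchmark cannot be the answer. If the bump is twice as high as the plateau, two given positions can be told apart with order $1/u$ samples. Finding the bump takes order $\log(1/u)/u$.

### 2.2 Earlier work

Minimax rates over smoothness classes go back to [2, 3, 4], and Klemelä [5] studied adaptation to smoothness. Sinha and Tosh [6] recently obtained optimal rates for another estimator under the assumptions of [1]. The closest result is that of Arias-Castro, Qiao and Zheng [7]. They attain $n^{-1/(d+2\beta)}$, without logarithms, when $f$ is pinched between two multiples of $\|x-x_0\|^\beta$ with $\beta$ unknown. They do not need convex level sets, but the peak must be roughly round and obey a single power law.

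Sager [8] proposed a multivariate estimator based on nested convex sets and proved it consistent. There is a detailed theory for univariate log-concave densities [9, 10], and Doss and Wellner [10] note how much less is known for $d\ge2$.

Optimality at individual functions is known for related univariate problems. Cai, Chen and Zhu [11] attain the two-point benchmark for the minimizer of a convex regression function; their water-filling construction is an analogue of $f^{[v]}$. For the center of a symmetric log-concave density, the two-point benchmark is attained up to logarithms in [12] and up to constants in [13]. It is unattainable over all symmetric unimodal densities [12].

We borrow several ideas. Our oracle is a continuous version of the oracle that knows a discrete distribution up to permutation [14, 15]. The criterion defining $v_n$ resembles the index of resolvability [16], and the function $Q$ below is the concentration function used by Polonik [17]. Scale-dependent penalties come from multiscale testing [18, 19]. The selection step draws on local entropy arguments [20] and Lepski's method [21]. The lower bound uses a truncated second moment argument [22].

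## 3 Preliminaries

We observe $X_1,\dots,X_n$, drawn i.i.d. from a distribution $F$ with density $f:\mathbb R^d\to[0,\infty]$. We assume $f$ is *unimodal*: the set $\{f\ge t\}$ is convex for every $t>0$.

We write $|A|$ for volume. Halfspaces are closed unless stated otherwise. A *body* is a bounded convex set of positive volume. The letters $C,c$ denote positive constants that depend only on $d$ and may change from line to line. Numbered constants stay fixed.

**Definition 1 (Rank).** $\operatorname{rank}_f(x)=|\{y:f(y)\ge f(x)\}|$.

Let $f^*(u)=\sup\{t\ge0:|\{f\ge t\}|\ge u\}$ be the left-continuous decreasing rearrangement of $f$. Fix nested bodies $T(u)$, $u>0$, called *top sets*, such that

$$|T(u)|=u,\qquad \{f>f^*(u)\}\subset T(u)\subset\{f\ge f^*(u)\}.$$

These exist. Across a plateau at height $t>0$, interpolate by $(1-\tau)\{f>t\}+\tau\{f\ge t\}$, replacing an empty first set by a point of the second. Across a plateau at height 0, add growing balls to $\{f>0\}$.

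Put $Q(u)=F(T(u))=\int_0^uf^*$ and $\bar f(u)=Q(u)/u$. Let $f^{[u]}$ equal $\bar f(u)$ on $T(u)$ and $f$ elsewhere.

Let $\kappa(a,b)=a\log(a/b)-a+b$, with $\kappa(0,0)=0$, and let $\kappa_+(a,b)=\kappa(a,b)\mathbf 1\{a>b\}$. We use the elementary facts

$$(\sqrt a-\sqrt b)^2\le\kappa(a,b)\le\frac{(a-b)^2}{b},\qquad \kappa_+(a,b)=\sup_{y\ge0}\{ay-b(e^y-1)\}.\tag{1}$$

In particular, $\kappa(a,b)\le4M(\sqrt a-\sqrt b)^2$ when $a\le Mb$ and $M\ge1$.

For $u\le w$, differentiation in $w$ gives

$$J(u,w):=\mathrm{KL}\big(f^{[u]}\,\|\,f^{[w]}\big)=\int_{T(w)}\kappa\big(f^{[u]},\bar f(w)\big)=\int_u^w\kappa\big(yf^*(y),Q(y)\big)\frac{dy}y.\tag{2}$$

**Definition 2 (Critical volume).** For real $\nu>1$, let $v_\nu$ be the smallest minimizer of

$$v\mapsto\nu\int_1^v\kappa\big(yf^*(y),Q(y)\big)\frac{dy}y-\log v.$$

The quantity $\kappa(yf^*(y),Q(y))$ is at most $Q(y)$. It tends to 0 as $y\to0$ and to 1 as $y\to\infty$, so a minimizer exists. By (2), this definition agrees with Section 2.1 whenever $\mathrm{KL}(f\|f^{[v]})$ is finite.

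**Lemma 1.** *The volume $v=v_\nu$ is nonincreasing in $\nu$ and satisfies:*

*(i) $\nu J(v,w)\ge\log(w/v)$ for all $w\ge v$;*

*(ii) $\nu J(u,v)\le\log(v/u)$ for all $u\le v$;*

*(iii) $\nu Q(v)\ge1$, $\ \nu\kappa(vf^*(v),Q(v))\le1$, and $f^*(v)>0$.*

*Proof.* Parts (i) and (ii) restate minimality, and together they give monotonicity in $\nu$. Letting $w\downarrow v$ and $u\uparrow v$ gives the first two claims of (iii). If $f^*(v)=0$, then $Q(v)=1$, and the second claim contradicts $\nu>1$. ∎

The $k$-NN estimate counts points in Euclidean balls. Top sets can have any shape, so we use ellipsoids. Write $aE$ for the dilation of an ellipsoid $E$ about its center, and put

$$\rho(E,E')=\log\min\{a\ge1:E\subset aE',\ E'\subset aE\}.$$

This is an affine-invariant metric, because $E\subset aE'$ implies $bE\subset abE'$ for $b\ge1$. By John's theorem [24], the largest ellipsoid $E_A$ in the closure of a body $A$ satisfies $A\subset dE_A$. For bodies we put $\rho(A,B)=\rho(E_A,E_B)$.

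**Definition 3 (Windows).** Fix a maximal family of ellipsoids with pairwise distances at least $1/5$. Its members are called *windows*.

**Lemma 2.** *Let $c_1=(24d)^{-d}$.*

*(a) At most $e^{C(1+r)}$ windows lie within distance $r$ of any ellipsoid.*

*(b) Every body $A$ lies in a window of volume at most $|A|/c_1$, and contains a window of volume at least $c_1|A|$. The latter can be chosen disjoint from any given body of volume at most $c_1|A|$.*

*(c) For bodies $A\subset B$, we have $\rho(A,B)\le C+\log(|B|/|A|)$.*

*Proof.* (a) Normalize the ellipsoid to be the unit ball $B_0$. The windows in question have the form $x+SB_0$, where $\|x\|\le e^r$ and $S$ is symmetric with eigenvalues in $[e^{-r},e^r]$. If both parameters of two such ellipsoids differ by at most $e^{-r}/10$ in norm, their distance is less than $1/5$. A covering bound for the parameters gives (a).

(b) Every ellipsoid $E$ is within $1/5$ of some window $W$. With $E=B_0$, this window lies in $\frac54B_0$ and contains a ball of radius $\frac45$. Hence $\frac13E\subset W\subset\frac54E$. Applying this to $3dE_A$ gives the outer window.

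If $|A'|\le c_1|A|$, some point of $\frac12E_A$ lies outside the closure of $A'$. A halfspace containing that point and missing $A'$ contains a translate $E\subset E_A$ of $\frac14E_A$. A window between $\frac16E$ and $\frac58E$ is the required inner window.

(c) Normalize $dE_B$ to be the unit ball. The semi-axes of $E_A$ are at most 1, and their product $\theta$ is at least $d^{-2d}|A|/|B|$. Each semi-axis is therefore at least $\theta$, so $E_A\subset dE_B\subset(2/\theta)E_A$. ∎

The last geometric fact concerns points of large halfspace depth.

**Lemma 3.** *Let $\mu$ be an absolutely continuous measure with bounded support and total mass $0<\|\mu\|<\infty$. Put*

$$\mathcal D(\mu)=\{x:\mu(H)\ge\|\mu\|/(16d)\text{ for every halfspace }H\ni x\}.$$

*If $\mu(P)\le\frac34\|\mu\|$ whenever $|P|\le a$, then $|\mathcal D(\mu)|\ge ca$. In particular, $\mathcal D(\mu)$ is never empty.*

*Proof.* We use the quantitative Helly theorem [23]: if every $2d$ or fewer members of a finite family of convex sets intersect in volume at least $a$, then the whole family intersects in volume at least $ca$.

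Consider all halfspaces whose complements have mass less than $\|\mu\|/(16d)$, each intersected with a fixed closed ball carrying $\mu$. Their common intersection lies in $\mathcal D(\mu)$, because a halfspace of mass below the threshold can be enlarged to an open one of mass below the threshold. Any $2d$ of these sets intersect in mass at least $\frac78\|\mu\|$, and hence in volume greater than $a$. Pass to a countable subfamily with the same intersection and apply the theorem to its finite subfamilies.

Absolute continuity ensures that the hypothesis holds for some $a>0$. ∎

## 4 Density bounds from chains of windows

In this section the sample is a Poisson process of intensity $mf$, and $N(A)$ is its number of points in $A$. The ratio $N(E)/(m|E|)$ is a $k$-NN density estimate with $k=N(E)$. We combine such estimates across scales, since many scales may each carry only a little information.

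**Definition 4 (Chains and evidence).** A *chain* is a nonempty finite sequence of windows $\gamma=(E_1,\dots,E_k)$. Its *cells* are $A_i=E_i\setminus\bigcup_{j<i}E_j$. Its *length* from an ellipsoid $E=E_0$, and its *evidence* on a set $B$ at level $s>0$, are

$$\ell_E(\gamma)=\sum_{i=1}^k\big(1+\rho(E_{i-1},E_i)\big),\qquad G(\gamma,B,s)=\sum_{i=1}^k\kappa_+\big(N(A_i\cap B),\,ms|E_i|\big).$$

Evidence increases with $B$ and decreases with $s$. Every window of $\gamma$ lies in $e^{\ell_E(\gamma)}E$, and $\ell_E(\gamma)\le\ell_{E'}(\gamma)+\rho(E,E')$.

Unimodality converts evidence into bounds at a point. If $f(x)\le t$, then $x$ is outside the convex hull of the sample points at which $f>t$. Hence

$$f(x)\le t\ \Longrightarrow\ \text{some halfspace }H\ni x\text{ has }G(\gamma,H,s)\le G(\gamma,\{f\le t\},s)\text{ for all }\gamma,s.\tag{3}$$

**Lemma 4 (Upper bound on evidence).** *Fix an ellipsoid $E$, a measurable set $B$, and numbers $j\ge0$ and $z\ge C$. With probability at least $1-e^{-z(1+j)/4}$, every chain satisfies*

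$$\sum_i\kappa\big(N(A_i\cap B),mF(A_i\cap B)\big)<z(\ell_E(\gamma)+j).$$

*For $B=\{f\le t\}$, this implies $G(\gamma,B,s)<z(\ell_E(\gamma)+j)$ for all positive $s\ge t$.*

*Proof.* By Chernoff's bound, each summand exceeds $y$ with probability at most $2e^{-y}$, so it satisfies $\mathbb Ee^{\kappa/2}\le3$. The summands are independent. A given chain of length $\ell$ therefore fails with probability at most $3^\ell e^{-z(\ell+j)/2}$.

By Lemma 2(a), for large $C$ the sum over windows $\sum_We^{-C(1+\rho(E',W))}$ is at most $1/2$ for every $E'$. Hence $\sum_\gamma e^{-C\ell_E(\gamma)}\le1$, and a union bound gives the first claim. The second follows from $F(A_i\cap B)\le s|E_i|$. ∎

Now fix $\nu>1$ and write

$$v=v_\nu,\qquad K=\frac m{z\nu},\qquad g=f^{[v]},\qquad S_\tau=\{g>\tau\},\qquad t_r=f^*(e^{3r}v).$$

Fix a window $E_*\subset T(v)$ with $|E_*|\ge c_1v$. These objects are used only in the analysis.

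**Lemma 5 (The good event).** *If $z,K\ge C$, then with probability at least $1-3e^{-z/4}$ the following hold for all chains $\gamma$, integers $r\ge1$, positive $s\ge t_r$, levels $\tau>0$ and halfspaces $H$:*

$$\sum_i\Big(\sqrt{N(A_i)}-\sqrt{mF(A_i)}\Big)^2\le z\,\ell_{E_*}(\gamma),\tag{4}$$

$$G(\gamma,\{f\le t_r\},s)<z(\ell_{E_*}(\gamma)+r),\tag{5}$$

$$N(S_\tau\cap H)\ge mF(S_\tau\cap H)-\frac{mF(S_\tau)}{32d}.\tag{6}$$

*Proof.* Inequalities (4) and (5) follow from (1) and Lemma 4, with $j=0$ and $j=r$ respectively.

For (6), note that the nonempty sets $S_\tau$ are nested and contain $T(v)$. Group them according to the integer $j\ge0$ with $2^jQ(v)\le F(S_\tau)<2^{j+1}Q(v)$, and let $B_j$ be the union of a nonempty group. The sets $S_\tau\cap H$ form a class of VC dimension at most $C$. For such a class, the VC inequality [25] bounds the probability of a uniform deviation larger than $\epsilon=1/(128d)$, among $k$ i.i.d. points, by $Ce^{-ck}$.

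Apply this conditionally on $N(B_j)$, along with Chernoff's bound for $N(B_j)\ge(1-\epsilon)mF(B_j)$. Except with probability $Ce^{-cmF(B_j)}$, every set in the group satisfies

$$N(S_\tau\cap H)\ge mF(S_\tau\cap H)-2\epsilon mF(B_j).$$

This implies (6), since $F(B_j)\le2F(S_\tau)$. Lemma 1(iii) gives $mF(B_j)\ge2^jKz$, so the failure probabilities sum to at most $e^{-z}$. ∎

Call $f$ *blunt* if $vf^*(v)\ge Q(v)/2$, and *spiked* otherwise. The next lemma turns the divergence in Lemma 1(i) into observable evidence.

**Lemma 6 (Lower bound on evidence).** *There are an integer $r_0$ with $e^{r_0}\ge2c_1^{-2}$ and constants $C_1,c_2,c_3$, all depending only on $d$, such that the following holds on the good event when $K\ge C$. For $r\ge r_0$, put*

$$w=e^rv,\qquad \sigma_r=\Big(\sqrt{f^*(w)}+\sqrt{r/(8\nu w)}\Big)^2.$$

*There is a nonempty set $\mathcal D_r$, of volume at least $c_2v$ if $f$ is blunt, such that every halfspace $H$ meeting $\mathcal D_r$ admits a chain with*

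$$\ell_{E_*}(\gamma)\le C_1r,\qquad G(\gamma,H,\sigma_r)\ge c_3Kzr.$$

*Proof.* Write $s=\sigma_r$. Let $M=(256d/c_1)^2$ and $r_0=\lceil64M\rceil$. The mean of $g$ on $T(w)$ is $\bar f(w)$, so Lemma 1(i) gives

$$\int_{T(w)}\kappa(g,s)=J(v,w)+w\kappa(\bar f(w),s)\ge r/\nu.$$

Since $g\ge f^*(w)$ on $T(w)$, the region where $g<s$ contributes at most $4w(\sqrt s-\sqrt{f^*(w)})^2=r/(2\nu)$. Thus $\int\kappa_+(g,s)\ge r/(2\nu)$.

Put $\psi=\frac12\log(g/s)\mathbf 1\{g>Ms\}$. Then $\kappa_+(g,s)\le4M(\sqrt g-\sqrt s)_+^2+2g\psi$, so one of the following two cases holds. In each case we define a measure $\mu$ and take $\mathcal D_r=\mathcal D(\mu)$. We then consider a halfspace $H$ with $\mu(H)\ge\|\mu\|/(16d)$.

*Low contrast: $\int(\sqrt g-\sqrt s)_+^2\ge r/(16M\nu)$.* Let $t=f^*(v)$, let $\varphi=(\sqrt{f\wedge t}-\sqrt s)_+^2$, and let $d\mu=\varphi\,dx$. Lemma 1(iii) gives

$$\int\big(\sqrt g-\sqrt{f\wedge t}\big)^2=\big(\sqrt{Q(v)}-\sqrt{vt}\big)^2\le1/\nu.$$

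Hence $\|\mu\|\ge r/(32M\nu)-1/\nu\ge r/(64M\nu)$. The function $\varphi$ is maximal throughout $T(v)$, so $\sup\varphi\le\|\mu\|/v$. Lemma 3 therefore applies with $a=v/2$.

The function $\varphi\mathbf 1_H$ has convex upper level sets. Let $\varphi_H^*$ be its rearrangement and $T_H(\cdot)$ its top sets. Put $a_j=c_1^{-j}v/(32d)$ for $j\ge0$. Then

$$\mu(H)\le a_0\sup\varphi+\sum_ja_{j+1}\varphi_H^*(a_j)\le\frac{\mu(H)}2+\frac1{c_1}\sum_ja_j\varphi_H^*(a_j).$$

Keep the indices with $\varphi_H^*(a_j)>0$. For these, $T_H(a_j)\subset H\cap T(w)$, so there are at most $Cr$ of them. By Lemma 2(b), choose windows $E_j\subset T_H(a_j)$ with $|E_j|\ge c_1a_j$, disjoint from $T_H(a_{j-1})$ when $j\ge1$.

These windows are pairwise disjoint and lie in $H$. By Lemma 2(c), consecutive windows are at distance at most $C$. Comparison with $T(w)$ puts the first one within $Cr$ of $E_*$. They therefore form a chain of length at most $Cr$. Since $\sqrt f\ge\sqrt s+\sqrt{\varphi_H^*(a_j)}$ on $E_j$, (1) and (4) give

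$$G(\gamma,H,s)\ge\frac m2\sum_j|E_j|\varphi_H^*(a_j)-Czr\ge cKzr-Czr.$$

This proves the claim for $K\ge C$.

*High contrast: $\int g\psi\ge r/(8\nu)$.* Let $d\mu=\psi f\,dx$. Since $\psi$ is constant on $T(v)$, we have $\|\mu\|=\int g\psi$.

The function $\psi$ is a nonnegative mixture of indicators of the sets $S_\tau$. If $f$ is blunt, $|P|\le v/2$ and $S_\tau\neq\emptyset$, then

$$F(S_\tau\cap P)\le Q(v/2)\le Q(v)-\tfrac12vf^*(v)\le\tfrac34F(S_\tau).$$

So for blunt $f$, Lemma 3 again applies with $a=v/2$. Whether or not $f$ is blunt, integrating (6) gives

$$\int_H\psi\,dN\ge m\|\mu\|/(32d).$$

Put $u_j=2^jv$ for $0\le j\le\lceil r/\log2\rceil$. Choose windows $E_j\supset T(u_{j+1})$ with $|E_j|\le2u_j/c_1$. In this order they form a chain of length at most $Cr$, and they cover $\{\psi>0\}$.

Let $\psi_j=\inf_{T(u_j)}\psi$. Then $\psi\le\psi_j$ on the cell $A_j$, because $\psi_0=\sup\psi$ and $A_j$ misses $T(u_j)$ for $j\ge1$. We also have

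$$\sum_ju_j(e^{\psi_j}-1)\le2\int(e^\psi-1),\qquad s(e^\psi-1)\le g\psi/\sqrt M.$$

Taking $y=\psi_j$ in (1), we obtain

$$G(\gamma,H,s)\ge\int_H\psi\,dN-ms\sum_j|E_j|(e^{\psi_j}-1)\ge\frac{m\|\mu\|}{32d}-\frac{4m\|\mu\|}{c_1\sqrt M}\ge\frac{Kzr}{512d}.\qquad∎$$

## 5 Mode estimation

### 5.1 One estimator for all unimodal densities

If $E_*$ were known, Lemmas 4 and 6 would already produce a point of rank $O(v)$. The difficulty is to replace $E_*$ by a data-driven window without paying for a search over all locations, shapes and scales.

We call a window stable if, at every radius, the data near it establish a level that much larger nearby windows do not maintain. We then choose a nearly smallest stable window. It may be far from $E_*$. The key point is that it can be at distance $R$ only if the sample contains extra evidence of order $R$.

Below, $\Lambda$ is a constant chosen large in terms of $d$. The analysis then takes $K$ large in terms of $d$ and $\Lambda$. In the proofs, constants written $C$ do not depend on $\Lambda$, $K$ or $z$.

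**Definition 5 (Stable windows).** Let $E$ be a window and $r\ge r_0$ an integer. A *rival* of $(E,r)$ is a window $E'$ with $\rho(E,E')\le\Lambda r$ and $|E'|\ge e^{2r}|E|$. Put

$$\hat s(E,r)=\max_{\text{rivals }E'}\ \min_{\substack{\text{windows }E''\subset E'\\|E''|\ge c_1|E'|}}\frac{\big(\sqrt{N(E'')}+\sqrt{2\Lambda zr}\big)^2}{m|E''|}.$$

Let $L(E,r)$ be the set of $x$ such that every halfspace $H\ni x$ admits a chain with

$$\ell_E(\gamma)\le C_1r,\qquad G(\gamma,H,\hat s(E,r))\ge3\Lambda zr.$$

The window $E$ is *weakly stable* if $L(E,r)\ne\emptyset$ for all integers $r\ge r_0$. It is *strongly stable* if $|L(E,r)|\ge c_2|E|$ for all such $r$.

**Lemma 7.** *Suppose $\ell_E(\gamma)\le C_1r$ and $N(P)\le10(d+1)z$. Then, with $\hat s=\hat s(E,r)$,*

$$G(\gamma,\mathbb R^d,\hat s)\le2G(\gamma,P^c,\hat s)+Czr.$$

*Proof.* An outer window for $e^{2r/d}E$ is a rival of volume at most $Ce^{2r}|E|$. Hence $\hat s\ge cze^{-2r}/(m|E|)$. Since $|E_i|\ge e^{-dC_1r}|E|$, each $b=m\hat s|E_i|$ is at least $ze^{-Cr}$.

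The function $h(x)=\kappa_+(b+x,b)$, taken to be zero for $x\le0$, is convex with derivative $\log(1+x_+/b)$. Thus $h(2x)\le4h(x)$, and for $k\ge0$,

$$h(x+k)\le2h(x)+2h(k)\le2h(x)+2k\log(1+k/b).$$

Apply this in each cell with $k=N(A_i\cap P)$, and sum. ∎

Taking $P=e^{C_1r_0}E$ shows that a weakly stable window $E$ has at least $d+1$ sample points in this dilate. Almost surely, therefore, the volumes of stable windows are bounded away from zero. This makes Step 2 of Figure 1 well defined.

> Set $m=n/4$ and $z=C_2\log(2/\delta)$, where $C_2=C_2(d)$ is large.
>
> 1. Draw two independent Poisson($m$) numbers and take disjoint subsamples of those sizes.
> 2. From each subsample choose one weakly stable and one strongly stable window, each of volume at most twice the infimum for its kind. Use an arbitrary window if there is none. Call these four windows *anchors*.
> 3. For each anchor $E$ and level $s>0$, use the **other** subsample to form $\hat L_E(s)$. This is the set of $x$ such that every halfspace $H\ni x$ admits a chain with $G(\gamma,H,s)\ge z\,\ell_E(\gamma)$.
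> 4. Choose the anchor for which the interval $\{s:\hat L_E(s)\ne\emptyset\}$ is largest under inclusion. Return a point $\hat x$ of its smallest nonempty set $\hat L_E(s)$.

**Figure 1:** The estimator. It depends only on the sample and the confidence parameter $\delta$.

The sets $\hat L_E(s)$ decrease with $s$. They take finitely many values, since evidence depends on $H$ only through the sample points it contains. Ties are broken by a fixed measurable rule. If Step 1 needs more than $n$ points, or all the sets in Step 3 are empty, the estimator returns 0.

**Theorem 1.** *There is $C=C(d)$ such that the following holds for every unimodal $f$, every $\delta\in(0,1)$, and every $\nu$ with $1<\nu\le n/(C\log(2/\delta))$. With probability at least $1-\delta$, the estimator of Figure 1 satisfies*

$$f(\hat x)>f^*(Cv_\nu).$$

*On this event $\operatorname{rank}_f(\hat x)\le Cv_\nu$. Moreover, $\|\hat x-x_0\|\le\operatorname{diam}T(Cv_\nu)$ for every maximizer $x_0$ of $f$, in every seminorm.*

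The proof uses two more lemmas, both on the good event for a single subsample. By (4) and Lemma 2(c), if $\rho(E_*,E')\le\Lambda r$, every window $E''\subset E'$ appearing in Definition 5 satisfies

$$\Big|\sqrt{N(E'')}-\sqrt{mF(E'')}\Big|\le\sqrt{2\Lambda zr}.\tag{7}$$

Consequently,

$$\hat s(E,r)\ge\inf_{E'}f\quad\text{for every rival $E'$ of $(E,r)$ with }\rho(E_*,E')\le\Lambda r.\tag{8}$$

**Lemma 8.** *The window $E_*$ is weakly stable. If $f$ is blunt, it is strongly stable.*

*Proof.* Let $w=e^rv$. Every rival $E'$ of $(E_*,r)$ has $|E'|\ge c_1e^{2r}v\ge w/c_1$. By Lemma 2(b), it contains a window $E''$ disjoint from $T(w)$ with $|E''|\ge c_1|E'|\ge w$. We have $f\le f^*(w)$ on $E''$. For $K\ge64\Lambda$, inequality (7) therefore gives

$$\sqrt{\hat s(E_*,r)}\le\sqrt{f^*(w)}+2\sqrt{\frac{2\Lambda zr}{mw}}\le\sqrt{\sigma_r}.$$

If also $c_3K\ge3\Lambda$, Lemma 6 gives $\mathcal D_r\subset L(E_*,r)$. ∎

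Put $s_*=\min\{\sigma_{r_0},f^*(v)\}$. This level is positive and at least $f^*(e^{r_0}v)$.

**Lemma 9 (Distant stable windows supply extra evidence).** *Let $E$ be a window with $|E|\le2v$. Suppose it is strongly stable if $f$ is blunt, and weakly stable if $f$ is spiked. Put $R=\rho(E,E_*)$. Then there is a point $x$ such that every halfspace $H\ni x$ admits a chain with*

$$G(\gamma,H,s_*)\ge z(\ell_{E_*}(\gamma)+R).$$

*Proof.* If $R\le\sqrt K$, apply Lemma 6 with $r=r_0$, noting that $c_3Kr_0\ge C_1r_0+\sqrt K$ for large $K$.

Assume now that $R>\sqrt K$, so that $R$ is as large as we need. Put $r=\lceil2R/\Lambda\rceil$. Then $r\ge r_0$ and $2R\le\Lambda r\le3R$. Write $\hat s=\hat s(E,r)$.

We first bound $\hat s$ from below. An inner window $E'$ of $T(e^{3r}v)$ has volume at least $c_1e^{3r}v\ge e^{2r}|E|$, and $\rho(E_*,E')\le C+3r$. It is thus a rival of $(E,r)$, and (8) gives $\hat s\ge t_r$. By (5), every chain with $\ell_E(\gamma)\le C_1r$ satisfies

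$$G(\gamma,\{f\le t_r\},\hat s)<z(C_1r+R+r)\le\Lambda zr.\tag{9}$$

Next consider the convex set $P=T(e^{3r}v)\cap e^{C_1r}E$. If $|P|>0$, apply Lemma 2(c) along the sequence $E,\ e^{C_1r}E,\ P,\ T(e^{3r}v),\ E_*$. Since $|E|\le2v$, this gives $R\le Cr+2\log(v/|P|)$. For large $\Lambda$ we have $Cr\le R/3$, so

$$|P|\le ve^{-R/3}.\tag{10}$$

*Suppose $f$ is blunt.* By (3) and (9), $L(E,r)\subset\{f>t_r\}$. Also $L(E,r)\subset e^{C_1r}E$, since the permitted chains have no evidence on a halfspace missing this ellipsoid. Hence $L(E,r)\subset P$.

Strong stability and (10) give $c_2|E|\le ve^{-R/3}$. For large $\Lambda$ and $R$, it follows that $e^{2r}|E|\le|E_*|$. So $E_*$ is itself a rival of $(E,r)$, and (8) gives $\hat s\ge f^*(v)\ge s_*$. Take any $x\in L(E,r)$. The chains of Definition 5 satisfy

$$G(\gamma,H,s_*)\ge3\Lambda zr\ge z(C_1r+2R)\ge z(\ell_{E_*}(\gamma)+R).$$

*Suppose $f$ is spiked.* Lemma 1(iii) gives $\nu Q(v)\,\kappa(\frac12,1)\le1$. Hence $Q(v)\le7/\nu$, and $mvf^*(v)\le4Kz$.

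By weak stability, some chain with $\ell_E(\gamma)\le C_1r$ has $G(\gamma,\mathbb R^d,\hat s)\ge3\Lambda zr$. The points it counts outside $P$ have $f\le t_r$, so (9) gives $G(\gamma,P^c,\hat s)<\Lambda zr$. Lemma 7 then forces $N(P)>10(d+1)z$.

Let $x$ be a centerpoint of the sample points in $P$ [24]. This means that every halfspace containing $x$ contains at least a fraction $1/(d+1)$ of them, and hence at least $10z$ of them.

By (10) and convex interpolation, $P$ lies in a body of volume exactly $ve^{-R/3}$ inside $T(e^{3r}v)$. Let $W$ be an outer window for that body, and let $\gamma'=(W)$. Lemma 2(c) gives

$$\ell_{E_*}(\gamma')\le C+6r+R/3\le R.$$

Since $K<R^2$ and $R$ is large,

$$ms_*|W|\le4Kze^{-R/3}/c_1\le ze^{-R/4}.$$

Thus every halfspace $H\ni x$ has $G(\gamma',H,s_*)\ge\kappa_+(10z,ze^{-R/4})\ge2zR$. ∎

*Proof of Theorem 1.* Except with probability $e^{-n/6}$, the two subsamples agree with independent Poisson processes of intensity $mf$. The hypothesis on $\nu$ makes $K=m/(z\nu)$ as large as required.

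Each anchor is independent of the process used with it in Step 3. Apply Lemma 4 conditionally on the anchor, with $B=\{f\le s_*\}$ and $j=0$. Together with (3), this gives

$$\hat L_E(s_*)\subset\{f>s_*\}\quad\text{for all four anchors},\tag{11}$$

except with probability $4e^{-z/4}$. Assume (11) and the good event for both processes. The total failure probability is at most $10e^{-z/4}+e^{-n/6}\le\delta$.

Let $E^{(1)},E^{(2)}$ be the strongly stable anchors of the two subsamples if $f$ is blunt, and the weakly stable anchors otherwise. By Lemma 8, stable windows of the relevant kind exist, and both anchors have volume at most $2v$.

Put $R_i=\rho(E^{(i)},E_*)$, and suppose without loss of generality that $R_1\le R_2$. Apply Lemma 9 to $E^{(2)}$ and the second subsample. It gives a point $x$ such that every halfspace $H\ni x$ admits a chain with

$$G(\gamma,H,s_*)\ge z(\ell_{E_*}(\gamma)+R_2)\ge z\,\ell_{E^{(1)}}(\gamma).$$

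So $\hat L_{E^{(1)}}(s_*)$ is nonempty. By Step 4, $\hat x\in\hat L_E(s_*)$ for the chosen anchor $E$. Now (11) gives $f(\hat x)>s_*\ge f^*(e^{r_0}v)$.

The remaining claims hold because $\{f\ge f(\hat x)\}\subset T(e^{r_0}v)$. ∎

### 5.2 A matching lower bound at every density

The lower bound leaves $f$ unchanged outside $T(v_\nu)$. Inside that set, it preserves all level-set volumes and slides the peak along a segment.

**Theorem 2.** *For every $\delta\in(0,1)$ there is $C_\delta=C(d,\delta)>1$ with the following property. Let $f$ be unimodal, let $n\ge1$ and $\nu\ge C_\delta n$, and let $\|\cdot\|$ be a nonzero seminorm. There are unimodal densities $f_a$, $a\in[\frac13,\frac23]$, with maximizers $\theta_a$, such that $f_a^*=f^*$ and $f_a=f$ outside $T(v_\nu)$.*

*For every estimator $\tilde x$ based on $n$ samples there is an $a$ such that, with probability at least $1-\delta$ under $f_a$,*

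$$\operatorname{rank}_{f_a}(\tilde x)\ge\frac{v_\nu}{C_\delta}\qquad\text{and}\qquad\|\tilde x-\theta_a\|\ge\frac{\operatorname{diam}T(v_\nu)}{C_\delta}.$$

*Proof.* Write $v=v_\nu$, $T=T(v)$, $s=\bar f(v)$ and $D=\operatorname{diam}T$.

*The family.* Choose $p,q\in T$ with $\|q-p\|\ge D/2$, and put $\theta_a=p+a(q-p)$. For $x\in T$, define

$$\lambda_a(x)=\inf\{\lambda\ge0:x\in\theta_a+\lambda(T-\theta_a)\},\qquad f_a(x)=f^*\big(v\lambda_a(x)^d\big),$$

with $f^*(0)=f^*(0+)$. Set $f_a=f$ outside $T$. The function $\lambda_a$ is convex, and $|\{x\in T:v\lambda_a(x)^d\le y\}|=y$ for $y\le v$. Hence $f_a$ is unimodal and $f_a^*=f^*$.

For $x\in T$ and $\Delta=|a-a'|$, we have

$$\|x-\theta_a\|\le D\lambda_a(x),\qquad\lambda_a(x)\le\lambda_{a'}(x)+3\Delta.\tag{12}$$

The second inequality holds because $\theta_{a'}$ is a convex combination of $\theta_a$ and one of $p,q$, with weight at most $3\Delta$ on the latter.

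Let $\alpha=\delta/5$. Give the estimator a Poisson process of intensity $mf_a$. Take $m$ to be a multiple of $n$, depending only on $\alpha$, for which at least $n$ points are observed with probability at least $1-\alpha$. Relative to the intensity $mf^{[v]}$, the likelihood ratio is

$$\mathcal L_a=\prod_{X\in T}f_a(X)/s.$$

Let $\Omega_a$ be the event that

$$N\{x\in T:v\lambda_a(x)^d\le y\}\le mQ(y)/\alpha\quad\text{for all }y\le v.$$

For a unit-rate Poisson process $\Pi$, the ratio $\Pi(y)/y$ is a reverse martingale with mean 1. The maximal inequality therefore gives $\mathbb P_a(\Omega_a)\ge1-\alpha$.

*A truncated second moment.* Fix $a\ne a'$, and put $u=v(\Delta/5)^d$, $t=f^*(u)$ and $J=J(u,v)$. We claim that

$$\mathbb E_a[\mathcal L_{a'}\mathbf 1_{\Omega_a}]\le\exp(CmJ/\alpha).\tag{13}$$

By the first part of (12), the sets $\{f_a>t\}$ and $\{f_{a'}>t\}$ are disjoint. On $T$, factor $f_{a'}/s=h_1h_2$, where

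$$h_1=\max\Big\{1,\frac{f_{a'}\wedge t}{2s}\Big\},\qquad h_2=b+\frac{t\wedge2s}{st}(f_{a'}-t)_+,\qquad b=\frac{f_{a'}\wedge t\wedge2s}s.$$

We bound the product of $h_1$ on $\Omega_a$, and the product of $h_2$ in expectation.

For $2s\le\tau<t$, let $y_\tau=|\{f^*>\tau\}|$, which is at least $u$. By (12), the set $\{f_{a'}>\tau\}$ lies in $\{x\in T:v\lambda_a(x)^d\le16^dy_\tau\}$. Since $Q$ is concave, on $\Omega_a$ it contains at most $16^dmQ(y_\tau)/\alpha$ sample points. Integrating with respect to $d\tau/\tau$ gives

$$\sum_{X\in T}\log h_1(X)\le\frac{Cm}\alpha\int_0^vf^*\log_+\frac{f^*\wedge t}{2s}\le\frac{Cm}\alpha\int_Tf^{[u]}\log_+\frac{f^{[u]}}{2s}\le\frac{CmJ}\alpha.\tag{14}$$

The last step uses $y\log_+(y/2s)\le C\kappa(y,s)$.

Since $h_2\le f_{a'}/s$, we have $\int_T(h_2-1)\le0$. Hence

$$\log\mathbb E_a\prod_{X\in T}h_2(X)=m\int_T(h_2-1)f_a\le m\int_T(h_2-1)(f_a-s).$$

Put

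$$\phi(y)=\min\{(y-s)^2/s,\,|y-s|\},\qquad\omega=\min\{(t-s)_+/s,\,1\},\qquad\mathcal E=Q(u)-ut.$$

Then $\phi(y)\le C\kappa(y,s)$, and $\mathcal E=\int(f_a-t)_+=\int(f_{a'}-t)_+$. Split $\int_T(h_2-1)(f_a-s)$ into three terms.

1. Since $|b-1|\le1$ and $s(b-1)^2\le\phi(f_{a'}\wedge t)$,
$$\int_T(b-1)(f_a\wedge t-s)\le\int_T\big[s(b-1)^2+\phi(f_a\wedge t)\big]\le C\int_0^v\kappa(f^*\wedge t,s).$$
This is at most $CJ$. Indeed, $\int_u^v\kappa(f^*,s)\le J$, and the remaining part is $u\kappa(t,s)$. If $t\ge s$, that part is at most $u\kappa(\bar f(u),s)\le J$. If $t<s$, it is at most $\int_u^v\kappa(f^*,s)$, because $u\le v/2$.

2. Since $b-1\le\omega$, we have $\int_T(b-1)(f_a-t)_+\le\omega\mathcal E$.

3. Since $f_a\le t$ wherever $h_2\ne b$, we have $\int_T(h_2-b)(f_a-s)\le2\omega\mathcal E$.

If $\omega>0$, then $s<t\le\bar f(u)$, so $\omega\mathcal E\le u\phi(\bar f(u))\le CJ$. These bounds and (14) prove (13).

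Lemma 1(ii) gives $J\le(d/\nu)\log(5/\Delta)$. For $C_\delta$ large enough, the right side of (13) is therefore at most $(5/\Delta)^{1/2}$.

*The posterior does not concentrate.* Draw $a$ uniformly from $[\frac13,\frac23]$. With integrals restricted to this interval, put

$$Z=3\int\mathcal L_{a'}\,da',\qquad Z_a=3\int_{|a'-a|\le\eta}\mathcal L_{a'}\,da',\qquad\eta=(\alpha^3/27)^2.$$

The ratio $Z_a/Z$ is the posterior mass within $\eta$ of the true parameter. Since $Z$ is the likelihood ratio of the mixture, $\mathbb P(Z\le\alpha)\le\alpha$. The bound above gives $\mathbb E[Z_a\mathbf 1_{\Omega_a}]\le27\sqrt\eta=\alpha^3$, so $\mathbb P(Z_a>\alpha^2)\le2\alpha$. Hence $\mathbb P(Z_a/Z>\alpha)\le3\alpha$.

The data-dependent set $S=\{a':\|\tilde x-\theta_{a'}\|\le\eta D/4\}$ has diameter at most $\eta$. The event that $a\in S$ while $S$ has posterior mass at most $\alpha$ has probability at most $\alpha$. If $a\in S$ and that mass exceeds $\alpha$, then $Z_a/Z>\alpha$. Thus $\mathbb P(a\in S)\le4\alpha$.

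Returning to $n$ i.i.d. samples costs at most another $\alpha$. So for some $a$, we have $\|\tilde x-\theta_a\|>\eta D/4$ with probability at least $1-\delta$. By (12), either $\tilde x\notin T$ or $\lambda_a(\tilde x)>\eta/4$. In both cases the rank of $\tilde x$ is at least $(\eta/4)^dv$. ∎

### 5.3 Consequences

Let $\mathcal R_n(f)$ be the best rank an oracle can guarantee from $n$ samples when it is told $f^*$. Precisely, it is the infimum of those $u$ for which some estimator has rank at most $u$, with probability at least $1/2$, under every unimodal density with rearrangement $f^*$.

**Corollary 1 (Matching the oracle).** *There is $C=C(d)$ such that, for every unimodal $f$ and every $n\ge1$, the estimator of Figure 1, run on at least $Cn\log(2/\delta)$ samples, satisfies*

$$\operatorname{rank}_f(\hat x)\le C\,\mathcal R_n(f)$$

*with probability at least $1-\delta$.*

*Proof.* Take $\nu=C_{1/4}\,n$. Theorem 2 gives $\mathcal R_n(f)\ge v_\nu/C_{1/4}$. Apply Theorem 1 with the same $\nu$. ∎

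**Corollary 2 (Examples).** *In (a) and (b), the hypotheses concern $u\to0$, and implied constants may depend on $f$.*

*(a) If $f^*(0+)-f^*(u)\asymp u^a$ with $a>0$, then $v_n\asymp n^{-1/(2a+1)}$.*

*(b) If $f^*(u)\asymp u^{-a}$ with $0<a<1$, then $v_n\asymp n^{-1/(1-a)}$.*

*(c) Suppose $f$ is supported on a body of volume 1 and takes two positive values, the larger on a body of volume $u$. Then $v_n=u$ if $n\,\mathrm{KL}(f\,\|\,\mathrm{uniform})\ge\log(1/u)$, and $v_n=1$ otherwise.*

*Proof.* Let $p=2a+1$ in case (a) and $p=1-a$ in case (b). For small $v$,

$$\mathrm{KL}\big(f\,\|\,f^{[v]}\big)=\min_s\int_0^v\kappa(f^*,s)\asymp v^p.$$

For the upper bound, take $s=f^*(v)$. For the lower bound, use (1) and compare $f^*$ on $(0,\epsilon v)$ and on $(v/2,v)$, for a small fixed $\epsilon$.

Monotonicity and Lemma 1(ii) imply $v_n\to0$. In the variable $x=n^{1/p}v$, the criterion lies between $c'x^p-\log x$ and $C'x^p-\log x$, apart from a common additive term. Its minimizer therefore has $x\asymp1$.

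In case (c), the criterion decreases on $(0,u]$ and increases on $[1,\infty)$. On $[u,1]$ it is strictly concave in $\log v$, because $\kappa(yf^*(y),Q(y))$ is strictly decreasing on $(u,1)$. Comparing the two endpoints gives the claim. ∎

Suppose $f(0)-f(x)\asymp\sum_i|x_i|^{\beta_i}$ near the mode, and let $b=\sum_j1/\beta_j$. The small top sets $T(u)$ are then comparable to boxes with sides $u^{1/(b\beta_i)}$. Case (a) with $a=1/b$ gives the coordinatewise rates of Section 2.1. Taking all $\beta_i=2$ gives the rate $n^{-1/(4+d)}$ of [1], with no logarithm and no choice of $k$. Case (b) with $a=\alpha/d$ gives the rate at a pole.

Finally, the results can be applied to one mode of a multimodal density. Suppose the restriction of $f$ to a fixed convex set of positive mass is unimodal. This holds, for instance, on a small ball around a mode where the Hessian is continuous and negative definite. Given their number, the sample points in that set are i.i.d. from a unimodal density, so Theorem 1 applies to them. Isolating such sets and pruning false modes, as studied in [1], is a separate problem that we do not address.
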